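\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fn}{\mathfrak n}
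\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bTh}{\boldsymbol\Theta}
\newcommand{\wt}{\widetilde}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}

\title[Turnpike properties of LQ GMFC problems]{Turnpike properties of linear-quadratic graphon mean field control problems: stabilizability, the optimal exponent, and individual agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study linear-quadratic graphon mean field control (GMFC) with a square-integrable graphon and a jointly coercive cost, whose weights may be indefinite. We prove that the exponential turnpike property holds if and only if the dynamics are stabilizable. This removes a hypothesis of Bayraktar, Cao and Jian on the algebraic Riccati equation, which fails in simple examples. We compute the supremum of the admissible exponents, and we prove a weighted turnpike estimate for almost every label.

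When the dynamics and cost have no separate terms in an agent's own mean, the turnpike property also holds, uniformly in large $N$, for $N$-agent networks close to the graphon in operator norm. For such models on random graphs sampled from a symmetric $[0,1]$-valued graphon at degree scale $\nu_N\gg\log N$, with high probability every agent satisfies the estimate with prefactor $\exp(O(\log N/\log\nu_N))$. An example shows that this order cannot be improved.
\end{abstract}

\maketitle

\section{Introduction}

In mean field control, a planner steers a large population so as to minimize its average cost. The linear-quadratic (LQ) case is solved by Riccati equations \cite{Yong}. If the agents interact through a network, the limiting model assigns each of them a label $u\in I=[0,1]$ and describes the interaction by a graphon $G$ \cite{Lovasz}. LQ problems of this kind are studied in \cite{GC,DC,XGH,DFP}.

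The turnpike property says that on a long interval $[0,T]$ the optimal pair stays close to that of a stationary problem, except near the endpoints; see \cite{PZ,TZ} for deterministic systems. Stochastic LQ problems were treated in \cite{SWY,JJSY} and mean field LQ problems in \cite{SY,BJ1}. For a single stochastic system, Hu, Li, Wang and Xiong \cite{HLWX} recently replaced positivity of the weights by a joint coercivity condition. Estimates that are uniform in both the horizon and the population size appear in \cite{BJ2,WY}. Those two papers allow common noise, which we do not, but their mean field interactions are homogeneous.

The closest work is that of Bayraktar, Cao and Jian \cite{BCJ}. Their Theorem~5.1 compares the finite-horizon and ergodic optimal pairs of an LQ GMFC problem:
\begin{equation}\label{eq:TP}
\int_I\EE\big[|X_T^u(t)-X_\infty^u(t)|^2+|\alpha_T^u(t)-\alpha_\infty^u(t)|^2\big]du\le K\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big),\qquad 0\le t\le T,
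\end{equation}
for some $K,\lambda>0$ independent of $T$. It has three hypotheses. The first is positivity of the weights and the second is stabilizability. The third, \cite[Assumption 3]{BCJ}, postulates that a kernel-valued algebraic Riccati system is uniquely solvable, that its solution $\Lambda$ is a positive kernel, and that the finite-horizon kernels converge to $\Lambda$. It is verified there only under further inequalities on Riccati solutions. It can fail for a scalar, fully controlled system on every nonzero symmetric nonnegative graphon; see Remark~\ref{r:examples}.

In this paper we remove the third hypothesis, weaken the first, and show that the second is necessary. We then ask whether each agent follows the turnpike, since \eqref{eq:TP} controls only the population average.

\subsection{Main contributions and organization of the paper}
The cost is assumed to be jointly coercive (Assumption~\ref{a:JC}). Items (ii)--(iv) also assume stabilizability (Assumption~\ref{a:stab}).
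\begin{itemize}
\item[(i)] \textit{Turnpike property.} For every $G\in L^2(I\times I)$, estimate \eqref{eq:TP} is equivalent to stabilizability; see Theorem~\ref{t:main}(i). Existence of $\Lambda$ and convergence to it become conclusions; see Lemma~\ref{l:kernel}.

\item[(ii)] \textit{Optimal exponent and individual labels.} The supremum of the exponents allowed in \eqref{eq:TP} is $\min\{\rho,2\omega\}$. Here $\rho$ does not depend on $G$, and for symmetric $G$ the number $\omega$ is computed from $2d\times2d$ matrices indexed by the spectrum of $G$. With some positive exponent, the estimate also holds for almost every label, with an explicit weight. See Theorem~\ref{t:main}(ii)--(iii). For bounded graphons, a labelwise estimate is stated without proof in \cite[Remark 5.2]{BCJ}.

\item[(iii)] \textit{Finite networks.} Suppose that the own-mean coefficients $\bar A,\bar C,\bar Q$ vanish. Then large $N$-agent networks close to $G$ in operator norm have the turnpike property with constants independent of $N$, and their optimal states stay close to the graphon turnpike; see Theorem~\ref{t:network}. The diffusion coefficient may depend on the state, the control and the neighbors.

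\item[(iv)] \textit{Individual agents on sparse graphs.} Consider the same models on graphs sampled from a symmetric $[0,1]$-valued graphon at degree scale $\nu_N\gg\log N$. With high probability, every agent satisfies a turnpike estimate with prefactor $\exp(O(\log N/\log\nu_N))$. This order is attained on Erd\H{o}s--R\'enyi graphs, for a particular model and bounded initial data that depend on the graph. Thus the averaged estimate is uniform in $N$ throughout this range, while the agentwise estimate is uniform for all these models exactly when $\nu_N$ is at least a fixed power of $N$; see Theorem~\ref{t:sampled}.
\end{itemize}

Several tools are adapted from earlier work. Joint coercivity is taken from \cite{HLWX}, and Proposition~\ref{p:finite} is a version of the solvability theorem of \cite{SLY}. The decay argument in Proposition~\ref{p:conv} is of Datko's type \cite{Datko}, and \eqref{eq:storage} is a dissipation inequality in the sense of \cite{Willems}. The exponential scaling in Lemma~\ref{l:sens} is due to Gr\"une, Schaller and Schiela \cite{GSS}. Local information on network LQ problems has been obtained from spatial decay of the optimal feedback on graphs of slow growth \cite{Shin}. Our graphs grow exponentially. We instead iterate a one-agent estimate until a power of the interaction kernel maps $L^2$ into $L^\infty$.

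Section~\ref{s:finite} solves the finite-horizon graphon and network problems in a common framework. Section~\ref{s:ergodic} treats the ergodic problem and the convergence of the coefficients. Section~\ref{s:sens} contains the sensitivity estimates. The main results are in Section~\ref{s:main}, and Section~\ref{s:sampled} applies them to sampled graphs.

\subsection{Notation}
We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for Hilbert space norms and the associated operator norms, and $*$ for adjoints. Scalars stand for multiples of the identity. A kernel is identified with its integral operator, which acts componentwise on vector-valued functions and so commutes with constant matrices. The graphon $G\in L^2(I\times I;\RR)$ need not be symmetric or bounded. We set
\[
\gamma(u)=\Big(1+\int_I\big(G(u,v)^2+G(v,u)^2\big)dv\Big)^{1/2},
\]
so that $\gamma\in L^2(I)$. The constant $K$ may change from line to line and never depends on $t$ or $T$.

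\section{Finite-horizon control problems}\label{s:finite}

\subsection{Probabilistic setup}
Fix $N\ge1$. Let $W^1,\dots,W^N$ be scalar Brownian motions and $\zeta^1,\dots,\zeta^N$ uniform variables on $(0,1)$, all independent. Let $\mathscr F_t$ be the completed $\sigma$-field generated by the $\zeta^i$ and by the Brownian motions up to time $t$. Put $I_i=((i-1)/N,i/N]$, and give the noise $(W^i,\zeta^i)$ to the labels $u\in I_i$. This defines a scalar Brownian motion $W$ on $I\times\Omega$.

Let $\cH$ be the space of square-integrable vector-valued functions on $I\times\Omega$, the dimension being clear from the context. Thus $\|X\|^2=\int_I\EE|X^u|^2du$. Let $\cH_t$ be the subspace of $\mathscr B(I)\otimes\mathscr F_t$-measurable elements. The expectation $\EE$, taken for each fixed label, is an orthogonal projection on $\cH$. Controls are progressively measurable and square integrable on bounded intervals.

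In \cite{BCJ} each label has its own noise $(W^u,\zeta^u)$, and controls are Borel functions of $(u,t,W^u_{\cdot\wedge t},\zeta^u)$. The initial states there are Borel functions of $(u,\zeta^u)$, as one sees by conditioning on the dyadic interval containing $\zeta^u$ and passing to the limit. Labels interact only through expectations, so neither the cost nor the integrand in \eqref{eq:TP} changes if they share their noise. The problem of \cite{BCJ} is therefore the case $N=1$ of the graphon model below. For that model we take $N=1$ unless it is being compared with a network.

\subsection{Graphon and network problems}
The state takes values in $\RR^d$ and the control in $\RR^m$. Fix matrices $A,\bar A,\wt A,C,\bar C,\wt C,B,D,Q,\bar Q,\wt Q,\check Q,S,R$ of the appropriate sizes, with $Q,\bar Q,\check Q,R$ symmetric, and vectors $b,\sigma\in\RR^d$. Each problem has dynamics
\begin{equation}\label{eq:state}
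dX=(\cA X+B\alpha+b)\,dt+(\cC X+D\alpha+\sigma)\,dW,\qquad X(0)=\xi\in\cH_0,
\end{equation}
and cost
\begin{equation}\label{eq:cost}
J_T(\xi,\alpha)=\int_0^Tq(X,\alpha)\,dt,\qquad q(x,a)=\lan\cQ x,x\ran+2\lan Sx,a\ran+\lan Ra,a\ran.
\end{equation}
The value is denoted by $V_T(\xi)$. For pairs $e=(x,a)$ and $e'=(x',a')$, we write $q(e;e')$ for the associated symmetric bilinear form. A \emph{homogeneous pair} is a solution $(X,\alpha)$ of the state equation with $b=\sigma=0$.

\textbf{Graphon model.} On $L^2(I;\RR^d)$ define
\[
\bA=A+\bar A+\wt AG,\qquad \bC=C+\bar C+\wt CG,\qquad \bQ=Q+\bar Q+\tfrac12(\wt QG+\wt Q^\top G^*)+\check QG^*G,
\]
and take
\[
\cA=A(1-\EE)+\bA\EE,\qquad \cC=C(1-\EE)+\bC\EE,\qquad \cQ=Q(1-\EE)+\bQ\EE.
\]
For example, $(\cA X)^u=AX^u+\bar A\,\EE X^u+\wt A\int_IG(u,v)\EE X^vdv$. These are the dynamics and cost of \cite{BCJ}. The \emph{local model} is the graphon model with $G$ replaced by $0$.

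\textbf{Network model.} Here we assume $\bar A=\bar C=\bar Q=0$. Let $\chi_i=\sqrt N\,\mathbf 1_{I_i}$, and let $E_N$ be the orthogonal projection of $L^2(I)$ onto the span of the $\chi_i$, whose elements we call step functions. We identify $g\in\RR^{N\times N}$ with the kernel equal to $Ng_{ij}$ on $I_i\times I_j$, so that $g\chi_j=\sum_ig_{ij}\chi_i$. Take
\[
\cA=A+\wt Ag,\qquad \cC=C+\wt Cg,\qquad \cQ=Q+\tfrac12(\wt Qg+\wt Q^\top g^*)+\check Qg^*g.
\]
For step functions, with value $X^i$ on $I_i$, equation \eqref{eq:state} is the $N$-agent system
\[
dX^i=\Big(AX^i+\wt A\sum_jg_{ij}X^j+B\alpha^i+b\Big)dt+\Big(CX^i+\wt C\sum_jg_{ij}X^j+D\alpha^i+\sigma\Big)dW^i,
\]
and \eqref{eq:cost} is the average cost of the agents. The feedbacks found below commute with $E_N$. Hence, for a step initial state, they solve the centralized $N$-agent problem.

To treat the models together, we attach to each an algebra $\fA$ of operators and a linear map $\Delta:\fA\to\fA$. With $c,c'\in\RR$, these are
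\begin{align*}
\text{graphon:}\quad&\fA=\{c(1-\EE)+(c'+F)\EE:\ F\text{ compact on }L^2(I)\},&&\Delta(\cdot)=c;\\
\text{network:}\quad&\fA=\{c+F:\ F\in\RR^{N\times N}\},&&\Delta(\cdot)=c+\diag F.
\end{align*}
The operators $\cA,\cC,\cQ$ are matrices over $\fA$, and $\Delta$ acts entrywise on such matrices.

\begin{lemma}\label{l:algebra}
In both cases the following hold.
\begin{itemize}
\item[(i)] The algebra $\fA$ is unital, norm closed and closed under adjoints. Its elements preserve each $\cH_t$. A uniformly positive matrix over $\fA$ has an inverse over $\fA$.
\item[(ii)] A self-adjoint matrix over $\fA$ is nonnegative if its quadratic form is nonnegative on $\cH_0$. In particular, its norm is determined on $\cH_0$. The map $\Delta$ is unital and preserves order.
\item[(iii)] If $dx=f\,dt+h\,dW$ and $dx'=f'dt+h'dW$, then for every matrix $\cP$ over $\fA$,
\[
\tfrac d{dt}\lan\cP x,x'\ran=\lan\cP f,x'\ran+\lan\cP x,f'\ran+\lan\Delta(\cP)h,h'\ran.
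\]
\end{itemize}
\end{lemma}

\begin{proof}
Closedness follows from $|c'|\le\|c'+F\|$ for compact $F$, and inverses are given by Neumann series. The rest of (i) is immediate.

In the graphon case write $\cP=P(1-\EE)+\bPi\EE$. This operator is nonnegative exactly when $P\ge0$ and $\bPi\ge0$. These inequalities can be tested on $(\zeta^1-\frac12)x$, $x\in\RR^d$, and on deterministic functions. For (iii), apply It\^o's formula to $\lan Px,x'\ran+\lan(\bPi-P)\EE x,\EE x'\ran$.

In the network case $\cP=P+F$ does not act on $\Omega$, so it can be tested on deterministic functions. It is nonnegative exactly when $P$ and the block matrix $(P\delta_{ij}+F_{ij})$ are, and this property survives deleting the off-diagonal blocks. For (iii), note that $\int_I\chi_ix\,du$ is driven by $W^i$ alone, so only the diagonal blocks of $F$ contribute a covariation.
\end{proof}

\subsection{Riccati equation and solvability}
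We call a model \emph{jointly coercive} if there is $\delta>0$ such that
\begin{equation}\label{eq:JC}
\int_0^Tq(e)\,dt\ge\delta\int_0^T\|e\|^2dt
\end{equation}
for every $T$ and every homogeneous pair $e=(X,\alpha)$ with $X(0)=0$. Extending pairs by zero gives the same inequality on every interval $[s,T]$.

\begin{assumption}\label{a:JC}
The graphon model is jointly coercive.
\end{assumption}

The positivity conditions of \cite[Assumption 1]{BCJ} give $q(e)\ge\delta\|e\|^2$ for all $e$, so they imply Assumption~\ref{a:JC}.

Let $e,e_0$ be homogeneous pairs on $[s,T]$ with the same initial state. Applying \eqref{eq:JC} to $e-e_0$ and using Young's inequality, we obtain
\begin{equation}\label{eq:split}
\int_s^Tq(e)\,dt\ge\frac\delta4\int_s^T\|e\|^2dt-K\int_s^T\|e_0\|^2dt.
\end{equation}

For a self-adjoint $d\times d$ matrix $\cP$ over $\fA$, set
\[
\cR=R+D^\top\Delta(\cP)D,\qquad \cM=B^\top\cP+D^\top\Delta(\cP)\cC+S.
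\]
When $\cR$ is uniformly positive, also set
\[
\cK=-\cR^{-1}\cM,\qquad\cF(\cP)=\cA^*\cP+\cP\cA+\cC^*\Delta(\cP)\cC+\cQ-\cM^*\cR^{-1}\cM.
\]
In the remaining time $\tau=T-t$, consider
\begin{equation}\label{eq:Ric}
\dot\cP=\cF(\cP),\qquad \dot p=(\cA+B\cK)^*p+(\cC+D\cK)^*\Delta(\cP)\sigma+\cP b,\qquad \cP(0)=0,\quad p(0)=0,
\end{equation}
where $p$ takes values in $L^2(I;\RR^d)$. Put
\[
\theta=-\cR^{-1}\big(B^\top p+D^\top\Delta(\cP)\sigma\big),\qquad \kappa=\lan\Delta(\cP)\sigma,\sigma\ran+2\lan p,b\ran-\lan\cR\theta,\theta\ran.
\]
Lemma~\ref{l:algebra}(iii) and completion of the square give the fundamental relation
\begin{equation}\label{eq:fund}
\tfrac d{dt}\big(\lan\cP X,X\ran+2\lan p,X\ran\big)+q(X,\alpha)=\kappa+\|\cR^{1/2}(\alpha-\cK X-\theta)\|^2,
\end{equation}
with the coefficients evaluated at $T-t$. For homogeneous pairs it holds with $p,\theta,\kappa$ equal to zero.

\begin{proposition}\label{p:finite}
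In a jointly coercive model, \eqref{eq:Ric} has a global solution, and $\cR(\tau)\ge\delta$. The unique optimal pair $e_T=(X_T,\alpha_T)$ is given by
\[
\alpha_T(t)=\cK(T-t)X_T(t)+\theta(T-t).
\]
The least cost of a homogeneous pair on $[s,T]$ starting from $x\in\cH_s$ is $\lan\cP(T-s)x,x\ran$.
\end{proposition}

\begin{proof}
Constant controls in \eqref{eq:JC}, with $T\to0$, show that $R\ge\delta$. The map $\cF$ is smooth where $\cR$ is uniformly positive, so there is a maximal solution in that set, defined on some $[0,\tau_*)$. For horizons below $\tau_*$, the assertions on optimality follow from \eqref{eq:fund}.

Let $T<\tau_*$ and $v\in\cH_0$. Take the homogeneous pair starting from $0$ with $\alpha=\cK(T-t)X+v\mathbf 1_{[0,\varepsilon]}$. Since $\|X\|^2=O(\varepsilon)$ on $[0,\varepsilon]$, relations \eqref{eq:fund} and \eqref{eq:JC} give
\[
\int_0^\varepsilon\lan\cR(T-t)v,v\ran dt\ge\delta\varepsilon\|v\|^2+o(\varepsilon).
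\]
Hence $\cR(T)\ge\delta$. Next let $e_0$ be the uncontrolled homogeneous pair starting from $x$. Optimality and \eqref{eq:split} give $|\lan\cP(T)x,x\ran|\le K\int_0^T\|e_0\|^2dt$, so $\cP$ is bounded on bounded intervals. If $\tau_*$ were finite, $\dot\cP$ would also be bounded, and $\cP$ would have a limit at $\tau_*$ with $\cR\ge\delta$. This contradicts maximality.
\end{proof}

\section{Ergodic control problem and convergence of coefficients}\label{s:ergodic}

\subsection{Stabilizability condition}
The next condition is \cite[Assumption 2]{BCJ}. Its second part is stated there as square integrability of all trajectories, which is equivalent by Datko's theorem \cite{Datko}.

\begin{assumption}\label{a:stab}
There is a matrix $\Theta_0$ such that $dX=(A+B\Theta_0)X\,dt+(C+D\Theta_0)X\,dW^1$ has $\EE\int_0^\infty|X|^2dt<\infty$ for every $X(0)\in\RR^d$. There is also an operator $\bTh_0$, the sum of a constant matrix and an $L^2$ kernel, such that $e^{t(\bA+B\bTh_0)}$ decays exponentially in norm.
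\end{assumption}

The following notion keeps track of constants as $N$ varies.

\begin{definition}
A model is \emph{$(\delta,M)$-regular} if $\cA,\cC,\cQ,B,D,S,R,b,\sigma$ have norms at most $M$ and the following hold for all $s<T$ and $x\in\cH_s$.
\begin{itemize}
\item[(R1)] Every homogeneous pair $e$ starting from $x$ at time $s$ satisfies
\[
\int_s^Tq(e)\,dt\ge\delta\int_s^T\|e\|^2dt-M\|x\|^2.
\]
\item[(R2)] Some such pair satisfies $\int_s^Tq(e)\,dt\le M\|x\|^2$.
\end{itemize}
\end{definition}

A regular model is jointly coercive, and $\|\cP(\tau)\|\le M$ for all $\tau$. Lemma~\ref{l:regular} will derive regularity from Assumptions~\ref{a:JC} and~\ref{a:stab}.

\subsection{Convergence of the Riccati solution}

\begin{proposition}\label{p:conv}
In a $(\delta,M)$-regular model, $\cP(\tau)$ converges to a solution $\cP_\infty$ of $\cF(\cP_\infty)=0$. Let $\cK_\infty$ be its feedback, and put $\cA_\infty=\cA+B\cK_\infty$ and $\cC_\infty=\cC+D\cK_\infty$. On self-adjoint matrices over $\fA$, define
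\[
\cL(\cU)=\cA_\infty^*\cU+\cU\cA_\infty+\cC_\infty^*\Delta(\cU)\cC_\infty.
\]
There are $K_0,\lambda_0>0$, depending only on $(\delta,M)$, such that
\[
\|\cP(\tau)-\cP_\infty\|+\|\cK(\tau)-\cK_\infty\|+\|e^{\tau\cL}\|\le K_0e^{-\lambda_0\tau},\qquad\tau\ge0.
\]
\end{proposition}

\begin{proof}
In this proof, $e_T=(X_T,\alpha_T)$ is the optimal homogeneous pair starting from $x\in\cH_0$. Let $\phi(t)=\int_t^T\|e_T\|^2ds$. The cost on $[t,T]$ is $\lan\cP(T-t)X_T(t),X_T(t)\ran$, so (R1) gives
\[
\delta\phi(t)\le2M\|X_T(t)\|^2\le-2M\dot\phi(t).
\]
Thus $\phi(t)\le Ke^{-\lambda_0t}\|x\|^2$ with $\lambda_0=\delta/(2M)$. Since $\big|\frac d{dt}\|X_T\|^2\big|\le K\|e_T\|^2$, we have $\|X_T(t)\|^2\le K\phi(t-1)$ for $t\ge1$, and $\|X_T(t)\|^2\le\|x\|^2+K\phi(0)$ for $t\le1$. Therefore
\begin{equation}\label{eq:decay}
\|X_T(t)\|^2\le Ke^{-\lambda_0t}\|x\|^2,\qquad0\le t\le T.
\end{equation}

Let $T'>T$. Restricting $e_{T'}$ to $[0,T]$, and extending $e_T$ optimally to $[0,T']$, we get
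\[
-M\|X_{T'}(T)\|^2\le\lan(\cP(T')-\cP(T))x,x\ran\le M\|X_T(T)\|^2.
\]
By \eqref{eq:decay}, $\cP(\tau)$ converges in norm at rate $\lambda_0$. So does $\cK(\tau)$, because $\cR\ge\delta$. Moreover $\dot\cP(\tau)\to\cF(\cP_\infty)$, and this limit must vanish.

Let $X$ solve $dX=\cA_\infty X\,dt+\cC_\infty X\,dW$ with $X(0)=x$. For fixed $t$ we have $X_T(t)\to X(t)$ as $T\to\infty$, so $X$ satisfies \eqref{eq:decay}. By Lemma~\ref{l:algebra}(iii),
\begin{equation}\label{eq:semigroup}
\lan e^{t\cL}(\cU)x,x\ran=\lan\cU X(t),X(t)\ran.
\end{equation}
This proves the bound on $e^{t\cL}$.
\end{proof}

By \eqref{eq:semigroup}, the map $e^{t\cL}$ preserves order and $\|e^{t\cL}\|=\|e^{t\cL}(1)\|$. Define
\[
\lambda^*=\sup\Big\{\lambda:\ \sup_{t\ge0}e^{\lambda t}\|e^{t\cL}\|<\infty\Big\}\ge\lambda_0.
\]

\subsection{Solvability of the ergodic problem}
As in \cite{BCJ}, the ergodic problem is to minimize $\limsup_{T\to\infty}J_T/T$ over controls with $\|X(T)\|^2=o(T)$ and $\int_0^T\|(X,\alpha)\|^2dt=O(T)$.

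\begin{proposition}\label{p:ergodic}
Consider a $(\delta,M)$-regular model, and let $0<\lambda<\lambda^*$. There is $K$ such that the following hold. For $\lambda=\lambda_0/2$, it depends only on $(\delta,M)$.
\begin{itemize}
\item[(i)] Let $\widehat\cK(t)$ be either $\cK_\infty$ or $\cK(T-t)$. Suppose that on $[s,T]$
\[
dx=((\cA+B\widehat\cK)x+f)dt+((\cC+D\widehat\cK)x+h)dW.
\]
Then
\[
\|x(t)\|^2\le Ke^{-\lambda(t-s)}\|x(s)\|^2+K\int_s^te^{-\lambda(t-t')}\|(f,h)(t')\|^2dt'.
\]
\item[(ii)] The functions $p,\theta,\kappa$ have limits $p_\infty,\theta_\infty,\kappa_\infty$, from which they differ by at most $Ke^{-\lambda\tau/2}$.
\item[(iii)] The feedback $\alpha_\infty=\cK_\infty X_\infty+\theta_\infty$ defines an ergodic optimal pair $e_\infty$. The ergodic value is $\kappa_\infty$, and $|V_T(\xi)-T\kappa_\infty|\le K(1+\|\xi\|^2)$.
\item[(iv)] If $e_T$ starts from $\xi_1$ and $e_\infty$ from $\xi_2$, then for $0\le t\le T$,
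\begin{equation}\label{eq:avg}
\|e_T(t)-e_\infty(t)\|^2\le K\|\xi_1-\xi_2\|^2e^{-\lambda t}+K(1+\|\xi_2\|^2)e^{-\lambda(T-t)}.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(i) The operator
\begin{equation}\label{eq:U}
\cU=\int_0^\infty e^{\lambda t}e^{t\cL}(1)\,dt
\end{equation}
satisfies $\cL(\cU)+\lambda\cU=-1$. It is uniformly positive, because the integrand is nonnegative and is at least $1/2$ for small $t$. Lemma~\ref{l:algebra}(iii) and Young's inequality give
\[
\tfrac d{dt}\lan\cU x,x\ran\le\big(-\lambda+Ke^{-\lambda_0(T-t)}\big)\lan\cU x,x\ran+K\|(f,h)\|^2.
\]
The exponential term has integral at most $K/\lambda_0$, so Gr\"onwall's inequality proves (i). Dropping the nonnegative term $\cC_\infty^*\Delta(\cU)\cC_\infty$ from $\cL(\cU)$ also shows that
\begin{equation}\label{eq:Astable}
\|e^{t\cA_\infty}\|\le Ke^{-\lambda t/2}.
\end{equation}

(ii) The derivative of $\cF$ at $\cP_\infty$ is $\cL$. Its second derivative is bounded on the convex set where $\|\cP\|\le M$ and $\cR\ge\delta$. Hence $\phi(\tau)=\|\cP(\tau)-\cP_\infty\|$ satisfies
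\[
\phi(\tau)\le Ke^{-\lambda\tau}+K\int_0^\tau e^{-\lambda(\tau-s)}e^{-\lambda_0s}\phi(s)\,ds,
\]
and so $\phi(\tau)\le Ke^{-\lambda\tau}$. By \eqref{eq:Astable}, we may define
\[
p_\infty=-(\cA_\infty^*)^{-1}\big(\cC_\infty^*\Delta(\cP_\infty)\sigma+\cP_\infty b\big).
\]
The difference $\hat p=p-p_\infty$ solves $\dot{\hat p}=\cA_\infty^*\hat p+O\big(e^{-\lambda\tau}(1+\|\hat p\|)\big)$. Variation of constants and Gr\"onwall's inequality give $\|\hat p(\tau)\|\le Ke^{-\lambda\tau/2}$. The bounds for $\theta$ and $\kappa$ follow from their definitions.

(iii) By (i), $\sup_t\|X_\infty(t)\|\le K(1+\|X_\infty(0)\|)$, so $e_\infty$ is admissible. Relation \eqref{eq:fund} also holds with the limiting coefficients. Integrating it and dividing by $T$ proves optimality and identifies the value. The last claim follows from (ii) and
\[
V_T(\xi)=\lan\cP(T)\xi,\xi\ran+2\lan p(T),\xi\ran+\int_0^T\kappa\,d\tau.
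\]

(iv) Put $x=X_T-X_\infty$. Then $\alpha_T-\alpha_\infty=\cK(T-t)x+v$, where
\[
v=(\cK(T-t)-\cK_\infty)X_\infty+\theta(T-t)-\theta_\infty,\qquad\|v(t)\|^2\le K(1+\|\xi_2\|^2)e^{-\lambda(T-t)}.
\]
Apply (i) with $f=Bv$ and $h=Dv$.
\end{proof}

In the graphon model we can write
\[
\cP=P(1-\EE)+\bPi\EE,\quad\bPi=\bar\Pi+\Lambda,\qquad\cK=\Theta(1-\EE)+\bTh\EE,\quad\bTh=\bar\Theta+\wt\Theta,
\]
where $P,\bar\Pi,\Theta,\bar\Theta$ are matrices and $\Lambda,\wt\Theta$ are compact. In these variables, \eqref{eq:Ric} is the system of \cite[Section 2.3]{BCJ}, with time reversed and $\wt QG$ replaced by its self-adjoint part. That replacement does not change the cost.

Let $\pi:\fA\to\fA$ delete the compact part $F$. It is a unital homomorphism that commutes with adjoints and with $\Delta$. Testing on weakly null sequences shows that it is contractive and preserves order, also on matrices. In particular, $\pi\cP$ solves the Riccati equation of the local model.

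\begin{lemma}\label{l:kernel}
In a regular graphon model, $\Lambda(\tau)$ and $\wt\Theta(\tau)$ are $L^2$ kernels and converge exponentially fast in $L^2(I\times I)$.
\end{lemma}

\begin{proof}
Here $\cR=R+D^\top PD$ is a matrix, and $\wt\Theta=-\cR^{-1}\Upsilon$ with $\Upsilon=B^\top\Lambda+D^\top P\wt CG$. Subtract the equation of $\bar\Pi$ from that of $\bPi$. The quadratic terms contribute $\Upsilon^*\bTh+\bar\Theta^\top\Upsilon$, and we obtain
\begin{equation}\label{eq:Lambda}
\dot\Lambda=(A+\bar A+B\bar\Theta)^\top\Lambda+\Lambda(\bA+B\bTh)+G\Phi_1+G^*\Phi_2,\qquad\Lambda(0)=0,
\end{equation}
where
\begin{align*}
\Phi_1&=\bar\Pi\wt A+(C+\bar C+D\bar\Theta)^\top P\wt C+\tfrac12\wt Q,\\
\Phi_2&=\wt A^\top\bPi+\wt C^\top P(\bC+D\bTh)+\tfrac12\wt Q^\top+\check QG.
\end{align*}
Regard $\bar\Theta,\bTh,\Phi_1,\Phi_2$ as given. They converge exponentially fast in operator norm. Then \eqref{eq:Lambda} is a linear equation in the Hilbert--Schmidt class, and its solution there equals $\Lambda$ by uniqueness among bounded operators.

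By \eqref{eq:Astable} and its image under $\pi$, both $\bA+B\bTh_\infty$ and $A+\bar A+B\bar\Theta_\infty$ generate exponentially stable semigroups. So does the limiting linear part of \eqref{eq:Lambda} on the Hilbert--Schmidt class. The argument used for $p$ in Proposition~\ref{p:ergodic}(ii) now gives the convergence.
\end{proof}

\subsection{Verification of regularity}

\begin{lemma}\label{l:regular}
Let Assumptions~\ref{a:JC} and~\ref{a:stab} hold.
\begin{itemize}
\item[(i)] The graphon and local models are regular for every $N$, with constants independent of $N$.
\item[(ii)] If $\bar A=\bar C=\bar Q=0$, there are $\eta>0$ and $N_0$ such that all network models with $N\ge N_0$ and $\|g-G\|\le\eta$ are regular with common constants.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{Step 1: a sufficient condition.} Suppose that a model admits $c>0$ and matrices $\cK_0$ and $\cU\ge0$ over $\fA$ with
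\begin{equation}\label{eq:Lyap}
(\cA+B\cK_0)^*\cU+\cU(\cA+B\cK_0)+(\cC+D\cK_0)^*\Delta(\cU)(\cC+D\cK_0)\le-c.
\end{equation}
The feedback $\cK_0$ then gives a homogeneous pair $e_0$ from any $x\in\cH_s$ with $\int_s^\infty\|e_0\|^2dt\le K\|x\|^2$. If the model is jointly coercive, \eqref{eq:split} shows that it is regular.

Joint coercivity in turn holds if there is a $C^1$ family of self-adjoint matrices $\cS(\tau)$ over $\fA$, with $\cS(0)=0$, such that for all $x,a,\tau$,
\begin{equation}\label{eq:storage}
q(x,a)+2\lan\cS x,\cA x+Ba\ran+\lan\Delta(\cS)(\cC x+Da),\cC x+Da\ran-\lan\dot\cS x,x\ran\ge c\|(x,a)\|^2.
\end{equation}
Indeed, one integrates the derivative of $\lan\cS(T-t)X,X\ran$ along a homogeneous pair starting from $0$. The resulting regularity constants depend only on $c$ and on the norms of $\cU$, $\cK_0$ and the coefficients.

\textit{Step 2: the graphon model.} Let $N=1$. By Assumption~\ref{a:stab}, there is a matrix $U\ge0$ with
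\[
(A+B\Theta_0)^\top U+U(A+B\Theta_0)+(C+D\Theta_0)^\top U(C+D\Theta_0)=-1.
\]
With $\bL_0=\bA+B\bTh_0$, set
\[
\bU=\int_0^\infty e^{t\bL_0^*}\big(1+(\bC+D\bTh_0)^*U(\bC+D\bTh_0)\big)e^{t\bL_0}dt.
\]
Then $\cU=U(1-\EE)+\bU\EE$ and $\cK_0=\Theta_0(1-\EE)+\bTh_0\EE$ satisfy \eqref{eq:Lyap} with $c=1$. So the model is regular.

The same is true for the cost $q-\frac\delta2\|\cdot\|^2$, with $\delta$ as in \eqref{eq:JC}. Let $\cS$ be the Riccati solution for this cost. Completing the square gives \eqref{eq:storage} with $c=\delta/2$. By Proposition~\ref{p:conv}, the set $\{(\cS(\tau),\dot\cS(\tau)):\tau\ge0\}$ is relatively compact in norm.

Both \eqref{eq:Lyap} and \eqref{eq:storage} are inequalities between matrices over the graphon algebra, whose norm and order do not depend on $N$. They are also preserved by $\pi$. This proves (i).

\textit{Step 3: networks.} The coefficients now lie in the closed subalgebra of elements $c+F\EE$, which is invariant under $\Delta$. Hence so do $\cS$, $\cK_\infty$ and the operator \eqref{eq:U}. We use the last two in \eqref{eq:Lyap}. Define a map into the network algebra by
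\[
\iota_N(c+F\EE)=c+E_NFE_N=c(1-E_N)+E_N(c+F)E_N.
\]
On matrices it is unital and contractive, and it preserves adjoints and order. For $Z=c+F\EE$ and $Z'=c'+F'\EE$,
\begin{align*}
\|\iota_N(ZZ')-\iota_N(Z)\iota_N(Z')\|&\le\|F(1-E_N)F'\|,\\
\|\Delta(\iota_NZ)-\iota_N(\Delta Z)\|&=\max_i|\lan F\chi_i,\chi_i\ran|.
\end{align*}
The first bound tends to zero because $E_N\to1$ strongly and $F'$ is compact. For the second, approximate $F$ by finite-rank operators and use $|\lan\phi,\chi_i\ran|^2\le\int_{I_i}\phi^2$. Both limits are uniform on norm-compact sets.

For $\|g-G\|\le\eta\le1$, the network coefficients differ from the images under $\iota_N$ of the graphon coefficients by at most $K\eta+o(1)$. Therefore $\iota_N\cU$, $\iota_N\cK_\infty$ and $\iota_N\cS$ satisfy \eqref{eq:Lyap} and \eqref{eq:storage} for the network, uniformly in $\tau$, with $c$ replaced by $c-K\eta-o(1)$. Choose $\eta$ small and $N_0$ large, and apply Step~1.
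\end{proof}

\section{Sensitivity of the optimality system}\label{s:sens}

\subsection{Decay in time}
Consider adapted square-integrable processes $(x,a,y,z)$ on $[0,T]$, with $y$ continuous in $\cH$. We call them an \emph{extremal with forcing $(f,h,r)$} if
\begin{gather}
dx=(\cA x+Ba+f)dt+(\cC x+Da+h)dW,\label{eq:E1}\\
B^\top y+D^\top z+Sx+Ra=0,\label{eq:E2}\\
\tfrac d{dt}\lan y,x'\ran=\lan y,f'\ran+\lan z,h'\ran-\lan\cA^*y+\cC^*z+\cQ x+S^\top a+r,x'\ran.\label{eq:E3}
\end{gather}
The last identity is required, in integrated form, for every square-integrable It\^o process $dx'=f'dt+h'dW$ on every subinterval. It is a weak form of the adjoint equation.

For an optimal pair $(X,\alpha)$, define
\[
Y=\cP X+p,\qquad Z=\Delta(\cP)(\cC X+D\alpha+\sigma).
\]
The coefficients are taken at $T-t$ for $e_T$ and at infinity for $e_\infty$. The feedback formula gives \eqref{eq:E2}, and it also gives
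\[
\cP(\cA X+B\alpha+b)+\cA^*Y+\cC^*Z+\cQ X+S^\top\alpha=\cF(\cP)X+\dot p.
\]
By Lemma~\ref{l:algebra}(iii), $(X,\alpha,Y,Z)$ is therefore an extremal with forcing $(b,\sigma,0)$. Note that $Y_T(T)=0$.

An extremal of one model is also an extremal of a second model, with coefficients $\cA',\cC',\cQ'$, once we add to its forcing the terms
\begin{equation}\label{eq:change}
\big((\cA-\cA')x,\ (\cC-\cC')x,\ (\cA-\cA')^*y+(\cC-\cC')^*z+(\cQ-\cQ')x\big).
\end{equation}

For $V\in\cH$ write $[V](u)=(\EE|V^u|^2)^{1/2}$. Fix $t\in[0,T]$, put $\varpi(s)=e^{-\mu|s-t|}$, and define nonnegative functions on $I$ by
\begin{align*}
\fn^2&=[x(t)]^2+[y(t)]^2+\int_0^T\varpi^2\,[(x,a,y,z)]^2ds,\\
\fd^2&=\varpi(0)^2[x(0)]^2+\varpi(T)^2[y(T)]^2+\int_0^T\varpi^2\,[(f,h,r)]^2ds.
\end{align*}

\begin{lemma}\label{l:sens}
In a $(\delta,M)$-regular model there are $K,\mu_0>0$, depending only on $(\delta,M)$, such that every extremal satisfies $\|\fn\|\le K\|\fd\|$ for $0\le\mu\le\mu_0$.
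\end{lemma}

\begin{proof}
First let $\mu=0$, and write $e=(x,a)$. Solve
\[
dw=(\cA_\infty w+f)ds+(\cC_\infty w+h)dW,\qquad w(0)=x(0),
\]
and put $e_0=(w,\cK_\infty w)$. Proposition~\ref{p:ergodic}(i) gives $\sup_s\|w\|^2+\int_0^T\|e_0\|^2ds\le K\|\fd\|^2$. The pair $e'=(x',a')=e-e_0$ is homogeneous and starts from $0$, so $\sup_s\|x'\|^2\le K\int_0^T\|e'\|^2ds$. By (R1), \eqref{eq:E2} and \eqref{eq:E3},
\begin{align*}
\delta\int_0^T\|e'\|^2ds&\le\int_0^Tq(e-e_0;e')\,ds\\
&=-\lan y(T),x'(T)\ran-\int_0^T\big(\lan r,x'\ran+q(e_0;e')\big)ds
\le K\|\fd\|\Big(\int_0^T\|e'\|^2ds\Big)^{1/2}.
\end{align*}
Hence $\sup_s\|x\|^2+\int_0^T\|e\|^2ds\le K\|\fd\|^2$.

Now fix $t_0\in[0,T]$ and choose a new test pair $e'=(x',\cK_\infty x')$, where
\[
dx'=(\cA_\infty x'+y)ds+(\cC_\infty x'+z)dW,\qquad x'(t_0)=y(t_0).
\]
Equations \eqref{eq:E2} and \eqref{eq:E3} give
\[
\Xi:=\|y(t_0)\|^2+\int_{t_0}^T\|(y,z)\|^2ds=\lan y(T),x'(T)\ran+\int_{t_0}^T\big(q(e;e')+\lan r,x'\ran\big)ds.
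\]
By Proposition~\ref{p:ergodic}(i), the right side is at most $K\|\fd\|\,\Xi^{1/2}$. Taking $t_0=0$ and $t_0=t$ completes the case $\mu=0$.

For $\mu>0$, the process $\varpi\cdot(x,a,y,z)$ is an extremal with forcing $(\varpi f+\dot\varpi x,\ \varpi h,\ \varpi r-\dot\varpi y)$. Since $|\dot\varpi|\le\mu\varpi$, the case already proved gives $\|\fn\|\le K\|\fd\|+K\mu\|\fn\|$. Take $\mu_0=1/(2K)$.
\end{proof}

\subsection{Estimates for individual labels}
In the graphon model, let $\Gamma$ have kernel $|G(u,v)|+|G(v,u)|$. In the network model, let $\Gamma_{ij}=|g_{ij}|+|g_{ji}|$. For networks we will assume that, for some $L\ge1$ and some integer $k\ge1$,
\begin{equation}\label{eq:smooth}
\|\Gamma\|_{L^\infty(I)\to L^\infty(I)}\le L,\qquad\|\Gamma^k\|_{L^2(I)\to L^\infty(I)}\le L^k.
\end{equation}
For a function $\phi\ge0$ on $I$, define
\[
\phi^\sharp=\phi+\gamma\|\phi\|\quad\text{(graphon)},\qquad\phi^\sharp=\|\phi\|_{L^\infty}\quad\text{(network)}.
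\]
In both cases $\sharp$ is monotone and sublinear, and
\begin{equation}\label{eq:sharp}
\phi+\Gamma\phi+(\phi^\sharp)^\sharp\le K\phi^\sharp.
\end{equation}
For the graphon this uses $\Gamma\phi\le2\gamma\|\phi\|$, which follows from the Cauchy--Schwarz inequality.

\begin{proposition}\label{p:label}
Let Assumptions~\ref{a:JC} and~\ref{a:stab} hold. Consider either the graphon model, with $k=1$, or a network from Lemma~\ref{l:regular}(ii) that satisfies \eqref{eq:smooth} and has step initial states. There are $K,\mu>0$ such that, for all $0\le t\le T$ and almost everywhere on $I$,
\[
[e_T(t)-e_\infty(t)]\le K^k\Big(e^{-\mu t}[\xi_1-\xi_2]^\sharp+e^{-\mu(T-t)}(1+[\xi_2])^\sharp\Big).
\]
The exponent $\mu$ depends only on the graphon model. The constant $K$ depends only on that model and on $L$.
\end{proposition}

\begin{proof}
Fix $0<\mu\le\lambda_0$ so small that Lemma~\ref{l:sens} applies to all the models of Lemma~\ref{l:regular}.

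\textit{Step 1: every extremal satisfies $\fn\le K^k\fd^\sharp$.} By \eqref{eq:change}, the given extremal is an extremal of the local model with additional forcing. The inequalities of Minkowski and Jensen bound the contribution of that forcing to $\fd$ by $K(\Gamma+\Gamma^2)\fn$.

The local coefficients commute with multiplication by $\mathbf 1_J$, for every Borel set $J\subset I$. Thus multiplying a local extremal and its forcing by $\mathbf 1_J$ gives another local extremal. Applying Lemma~\ref{l:sens} for every $J$, we obtain
\begin{equation}\label{eq:local}
\fn\le K\fd+K(\Gamma+\Gamma^2)\fn\quad\text{almost everywhere}.
\end{equation}
Lemma~\ref{l:sens} for the original model also gives $\|\fn\|\le K\|\fd\|$. For the graphon, the last term of \eqref{eq:local} is therefore at most $K\gamma\|\fd\|$, as required.

For the network, iterate \eqref{eq:local} $k$ times:
\[
\fn\le\sum_{j<k}K^{j+1}(\Gamma+\Gamma^2)^j\fd+K^k\Gamma^k(1+\Gamma)^k\fn.
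\]
Since $\Gamma$ is symmetric, its norm on $L^2$ is also at most $L$. By \eqref{eq:smooth}, the last term is at most $(KL(1+L))^k\|\fn\|$. The claim follows after enlarging $K$.

\textit{Step 2: states and adjoint states.} Put $\psi=(1+[\xi_2])^\sharp$. Apply Step~1 to the finite-horizon optimal extremal starting from $\xi_2$, for which $\fd\le K(1+[\xi_2])$. Its state and adjoint state at time $t$ are bounded by $K^k\psi$. As the horizon tends to infinity, they converge in $\cH$ to $X_\infty(t)$ and $Y_\infty(t)$, by Proposition~\ref{p:ergodic}. Hence
\begin{equation}\label{eq:labelbound}
[X_\infty(t)]+[Y_\infty(t)]\le K^k\psi,\qquad t\ge0.
\end{equation}
Now let $(x,a,y,z)$ be the difference of the extremals of $e_T$ and $e_\infty$. It has zero forcing, $x(0)=\xi_1-\xi_2$ and $y(T)=-Y_\infty(T)$. Step~1, \eqref{eq:labelbound} and \eqref{eq:sharp} give the asserted bound for $[x(t)]+[y(t)]$.

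\textit{Step 3: controls.} For either optimal pair, \eqref{eq:E2} and the definition of $Z$ give
\[
\alpha=-\cR^{-1}\big(B^\top Y+SX+D^\top\Delta(\cP)(\cC X+\sigma)\big).
\]
In the graphon model, $\cR^{-1}$ and $\Delta(\cP)$ are matrices independent of the label. In the network model they act on step functions as block diagonal matrices. In both cases they act label by label, are uniformly bounded, and differ from their limits by at most $Ke^{-\lambda_0(T-t)}$. Also $[\cC V]\le K[V]^\sharp$ by \eqref{eq:sharp}. Subtracting the formulas for $\alpha_T$ and $\alpha_\infty$ and using Step~2 completes the proof.
\end{proof}

\section{Main results}\label{s:main}

\subsection{Turnpike property for the graphon problem}
We first define the two rates, under Assumptions~\ref{a:JC} and~\ref{a:stab}. The matrices $P_\infty$ and $\Theta_\infty$ come from the classical Riccati equation with data $(A,B,C,D,Q,S,R)$, so they do not depend on $G$. Let $-\rho$ be the largest real part of an eigenvalue of the map
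\begin{equation}\label{eq:L0}
U\mapsto(A+B\Theta_\infty)^\top U+U(A+B\Theta_\infty)+(C+D\Theta_\infty)^\top U(C+D\Theta_\infty)
\end{equation}
on symmetric $d\times d$ matrices. With $R_\infty=R+D^\top P_\infty D$ and $\bS=S+D^\top P_\infty\bC$, put
\[
\bH=\begin{pmatrix}\bA-BR_\infty^{-1}\bS&-BR_\infty^{-1}B^\top\\ \bS^*R_\infty^{-1}\bS-\bQ-\bC^*P_\infty\bC&-(\bA-BR_\infty^{-1}\bS)^*\end{pmatrix},\qquad\omega=\operatorname{dist}(\spec\bH,i\RR).
\]
For $s\in\RR$, let $H(s)$ be the $2d\times2d$ matrix obtained from $\bH$ by replacing $G$ and $G^*$ with $s$.

\begin{theorem}\label{t:main}
Let $G\in L^2(I\times I)$, and let Assumption~\ref{a:JC} hold. Let $(X_T,\alpha_T)$ be the optimal pair of the graphon model with initial state $\xi_1$.
\begin{itemize}
\item[(i)] Assumption~\ref{a:stab} holds if and only if there is a pair of processes $(X_\infty,\alpha_\infty)$ on $[0,\infty)$ such that, for every $\xi_1\in\cH_0$, estimate \eqref{eq:TP} holds with some $K,\lambda>0$ independent of $T$.
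\end{itemize}
Suppose also that Assumption~\ref{a:stab} holds, and let $(X_\infty,\alpha_\infty)$ be the ergodic optimal pair of Proposition~\ref{p:ergodic} with initial state $\xi_2$.
\begin{itemize}
\item[(ii)] We have $\lambda^*=\min\{\rho,2\omega\}>0$. For every $0<\lambda<\lambda^*$, estimate \eqref{eq:avg} holds with $K$ independent of $T,\xi_1,\xi_2$. For every $\lambda>\lambda^*$, there are initial states for which \eqref{eq:TP} fails for every $K$. If $G$ is symmetric, then
\[
\omega=\min_{s\in\spec G}\operatorname{dist}(\spec H(s),i\RR).
\]
\item[(iii)] There are $K,\lambda>0$, independent of $T,\xi_1,\xi_2$, such that for all $0\le t\le T$ and almost every $u$,
\begin{align*}
\EE\big[|X_T^u(t)-X_\infty^u(t)|^2&+|\alpha_T^u(t)-\alpha_\infty^u(t)|^2\big]\\
&\le K\big(\EE|\xi_1^u-\xi_2^u|^2+\gamma(u)^2\|\xi_1-\xi_2\|^2\big)e^{-\lambda t}\\
&\quad+K\big(\EE|\xi_2^u|^2+\gamma(u)^2(1+\|\xi_2\|^2)\big)e^{-\lambda(T-t)}.
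\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
Under both assumptions, Lemma~\ref{l:regular} and Proposition~\ref{p:ergodic} give \eqref{eq:avg} for $0<\lambda<\lambda^*$. In particular they give \eqref{eq:TP}. Part (iii) follows by squaring the estimate of Proposition~\ref{p:label}.

\textit{Necessity in (i).} The optimal pair is affine in the initial state, and its linear part is the optimal homogeneous pair. Apply \eqref{eq:TP} to $\xi_1=x$ and to $\xi_1=0$, and use the triangle inequality. For each $x\in\cH_0$ we obtain homogeneous pairs $e$ starting from $x$ with $\int_0^T\|e\|^2dt$ bounded in $T$.

Consider the graphon model with the same dynamics and running cost $\|e\|^2$. Its Riccati solution $\cP'\ge0$ satisfies $\sup_\tau\lan\cP'(\tau)x,x\ran<\infty$ for each $x\in\cH_0$. By the uniform boundedness principle and Lemma~\ref{l:algebra}(ii), $\cP'$ is bounded, so this model is regular. By Proposition~\ref{p:conv}, its limiting feedback $\Theta_0(1-\EE)+\bTh_0\EE$ stabilizes the homogeneous dynamics exponentially. By Lemma~\ref{l:kernel}, $\bTh_0$ is a matrix plus an $L^2$ kernel. Initial states $(\zeta^1-\frac12)x$, $x\in\RR^d$, give the first part of Assumption~\ref{a:stab}. Taking expectations gives the second.

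\textit{Optimality of $\lambda^*$.} Suppose that \eqref{eq:TP} holds with exponent $\lambda$ for $\xi_2=0$ and every $\xi_1$, with $K$ depending on $\xi_1$. Letting $T\to\infty$ and using \eqref{eq:semigroup}, we get $\lan e^{t\cL}(1)\xi_1,\xi_1\ran\le K(\xi_1)e^{-\lambda t}$. Uniform boundedness gives $\lambda\le\lambda^*$.

\textit{Computation of $\lambda^*$.} Put $\bL=\bA+B\bTh_\infty$. In the coordinates $\cU=U(1-\EE)+\bU\EE$, the map $\cL$ is block triangular. Its diagonal blocks are \eqref{eq:L0} and $\bU\mapsto\bL^*\bU+\bU\bL$. The semigroup of the second block has norm $\|e^{t\bL}\|^2$. For a bounded generator the growth bound equals the spectral bound, so
\[
\lambda^*=\min\{\rho,\,2\operatorname{dist}(\spec\bL,i\RR)\}.
\]
The algebraic Riccati equation for $\bPi_\infty$ gives
\[
\begin{pmatrix}1&0\\-\bPi_\infty&1\end{pmatrix}\bH\begin{pmatrix}1&0\\ \bPi_\infty&1\end{pmatrix}=\begin{pmatrix}\bL&-BR_\infty^{-1}B^\top\\0&-\bL^*\end{pmatrix}.
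\]
The two diagonal blocks have disjoint spectra, which are mirror images in $i\RR$. Thus $\spec\bH$ is their union, and $\omega=\operatorname{dist}(\spec\bL,i\RR)$.

If $G$ is symmetric, an orthonormal eigenbasis of $G$ splits $\bH$ into the matrices $H(s)$, with $s$ running over the eigenvalues. These are dense in the compact set $\spec G$, and $H$ is continuous. Hence $\spec\bH=\bigcup_{s\in\spec G}\spec H(s)$.
\end{proof}

\begin{remark}\label{r:examples}
In the following examples $d=m=1$, and unlisted coefficients vanish.

(a) \textit{The removed hypothesis is a real restriction.} Let $G\ne0$ be symmetric and nonnegative, and take $B=Q=R=1$ and $\wt A=-1$. The first two assumptions of \cite{BCJ} hold, with $\Theta_0=-1$ and $\bTh_0=G-1$. Their algebraic equation for $\Lambda$ reads
\[
2G+\Lambda^*G+G\Lambda+\Lambda+\Lambda^*+\Lambda^*\Lambda=0.
\]
Since $\lan G1,1\ran>0$, the operator $G$ has a unit eigenfunction $\phi$ with eigenvalue $s>0$. Testing on $\phi$ gives
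\[
2s+2(1+s)\lan\Lambda\phi,\phi\ran+\|\Lambda\phi\|^2=0.
\]
So no solution is a positive kernel. Theorem~\ref{t:main} applies, whereas \cite[Assumption 3]{BCJ} fails.

(b) \textit{The weight $\gamma$ is needed.} Let $G(u,v)=\phi(u)$, where $\phi\in L^2(I)$ is unbounded and has integral zero. Take $A=-1$, $\wt A=Q=R=1$, $\xi_1=1$ and $\xi_2=0$. Then $G^2=0$, both assumptions hold, and $X_T^u(t)-X_\infty^u(t)=e^{-t}(1+t\phi(u))$. At $t=1$ this has the order of $\gamma(u)$ wherever $|\phi(u)|$ is large.
\end{remark}

We make no claim at the endpoint $\lambda=\lambda^*$, nor that the exponent in Theorem~\ref{t:main}(iii) is optimal.

\subsection{Turnpike property for finite networks}
A superscript $N$ refers to the network model, and $i$ indexes its agents.

\begin{theorem}\label{t:network}
Let Assumptions~\ref{a:JC} and~\ref{a:stab} hold, with $\bar A=\bar C=\bar Q=0$. There are $\eta,N_0,K,\lambda>0$ such that the following hold whenever $N\ge N_0$, $\|g-G\|\le\eta$ and $0\le t\le T$. Let $\xi_1,\xi_2\in\cH_0$ be step initial states.
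\begin{itemize}
\item[(i)] The $N$-agent problem has a unique optimal pair $e_T^N$ starting from $\xi_1$, and an ergodic optimal pair $e_\infty^N$ starting from $\xi_2$. They satisfy \eqref{eq:avg}.
\item[(ii)] Let $(X_\infty,\alpha_\infty)$ be the graphon ergodic pair, driven by $W^i$ on $I_i$, whose initial state $\xi\in\cH_0$ is a function of $(u,\zeta^i)$ on $I_i$. Put $\varepsilon_N=\|g-G\|^2+\max_i\int_{I_i}\gamma^2du$. Then
\begin{multline*}
\|X_T^N(t)-X_\infty(t)\|^2+\int_t^{(t+1)\wedge T}\|\alpha_T^N-\alpha_\infty\|^2ds\\
\le K(1+\|\xi_1\|^2+\|\xi\|^2)\big(e^{-\lambda t}+e^{-\lambda(T-t)}+\varepsilon_N\big).
\end{multline*}
\item[(iii)] For each $L\ge1$ there is $K_L$, independent of $N,g,k$, such that \eqref{eq:smooth} implies
\begin{equation}\label{eq:agent}
\max_i\EE|e_T^{N,i}(t)-e_\infty^{N,i}(t)|^2\le K_L^k\Big(1+\max_i\EE\big[|\xi_1^i|^2+|\xi_2^i|^2\big]\Big)\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big).
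\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{l:regular}(ii) and Propositions~\ref{p:finite} and~\ref{p:ergodic}. Part (iii) follows from Proposition~\ref{p:label}.

For (ii), subtract the graphon ergodic extremal from the finite-horizon network extremal. By \eqref{eq:change}, the difference is a network extremal, with $x(0)=\xi_1-\xi$ and $y(T)=-Y_\infty(T)$. We have
\[
g^*g-G^*G\EE=g^*(g-G\EE)+(g^*-G^*\EE)G\EE.
\]
So the forcing is a finite sum of bounded operators applied to $(g-G\EE)V$ and $(g^*-G^*\EE)V$, where $V$ is one of $X_\infty$, $Y_\infty$, $Z_\infty$ and $G\EE X_\infty$.

Each such $V$ has norm at most $K(1+\|\xi\|)$, and on $I_j$ it depends only on the noise $(W^j,\zeta^j)$. The variables $v_j=\int_I\chi_j(1-\EE)V\,du$ are therefore independent and centered. Hence
\[
\|g(1-\EE)V\|^2=\sum_j\|g\chi_j\|^2\,\EE|v_j|^2\le\max_j\|g\chi_j\|^2\,\|V\|^2.
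\]
Also $\|g\chi_j\|\le\|g-G\|+(\int_{I_j}\gamma^2du)^{1/2}$. Since $g-G\EE=g(1-\EE)+(g-G)\EE$, we conclude that $\|(g-G\EE)V\|^2\le K\varepsilon_N\|V\|^2$. The same argument applies to the adjoints. Lemma~\ref{l:sens} now gives (ii).
\end{proof}

If $\|g-G\|\to0$ as $N\to\infty$, then $\varepsilon_N\to0$. For bounded $G$, the second term of $\varepsilon_N$ is $O(1/N)$.

\section{Individual agents on sampled networks}\label{s:sampled}

Let $G:I\times I\to[0,1]$ be symmetric, and let $\nu_N\le N$ satisfy $\nu_N/\log N\to\infty$. Join each pair $i<j$ independently with probability $\nu_NG_{ij}/N$, where $G_{ij}$ is the average of $G$ over $I_i\times I_j$. Let $g$ be the adjacency matrix divided by $\nu_N$, and put
\[
\ell_N=\frac{\log N}{\log\nu_N}\ge1.
\]
The graph is drawn first and then held fixed, so $\EE$ still refers to the agents' noise. \emph{With high probability} means with probability tending to one over the choice of the graph.

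We use the following result of Lei and Rinaldo \cite[Theorem 5.2]{LR}. Suppose that a graph on $N$ vertices has independent edges, with probabilities at most $\nu/N$, where $\nu\ge\log N$. Then, with probability at least $1-1/N$, its adjacency matrix differs from its mean by at most $c_0\sqrt\nu$ in operator norm, where $c_0$ is an absolute constant.

\begin{theorem}\label{t:sampled}
In this setting the following hold.
\begin{itemize}
\item[(i)] Let Assumptions~\ref{a:JC} and~\ref{a:stab} hold, with $\bar A=\bar C=\bar Q=0$. With high probability, Theorem~\ref{t:network}(i)--(ii) apply, and \eqref{eq:agent} holds for all $0\le t\le T$ and all step initial states with $K_L^k$ replaced by $e^{K\ell_N}$. The constants $K,\lambda$ do not depend on $N$.
\item[(ii)] Let $d=m=1$, $G\equiv1$, $A=-1$, $\wt A=-4$ and $Q=R=\sigma=1$, with all other coefficients zero. This model satisfies the hypotheses of (i). With high probability there is $\xi_1\in\{-1,1\}^N$, depending on the graph, such that for $\xi_2=0$,
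\[
|X_T^{N,1}(t)-X_\infty^{N,1}(t)|\ge\tfrac13e^t\qquad\text{whenever }0\le t\le\min\{T,(\ell_N-4)/400\}.
\]
\end{itemize}
Consequently, $\sup_N\ell_N<\infty$ is necessary and sufficient for every model in (i) to satisfy \eqref{eq:agent}, with high probability, with constants independent of $N$.
\end{theorem}

\begin{proof}
(i) Let $\bar g$ be the mean of $g$, and let $\hat g=g-\bar g$. The matrix $\bar g$ is $E_NGE_N$ with its diagonal deleted. Therefore $\|\bar g-G\|\to0$ and $\|\bar g\|_{L^2\to L^\infty}\le1$. With high probability $\|\hat g\|\le c_0\nu_N^{-1/2}$, so $\|g-G\|\le\eta$ for large $N$.

By Chernoff's bound and a union bound, with high probability all degrees are at most $2\nu_N$. Then $g$ has norm at most $2$ on $L^2$ and on $L^\infty$, and $\hat g$ has norm at most $3$ on $L^\infty$. Take $k=\lceil\ell_N\rceil$, so that $\nu_N^k\ge N$. We have the telescoping identity
\[
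g^k=\hat g^k+\sum_{j=0}^{k-1}\hat g^j\,\bar g\,g^{k-1-j}.
\]
Step functions satisfy $\|\phi\|_{L^\infty}\le\sqrt N\|\phi\|$. Hence
\[
\|g^k\|_{L^2\to L^\infty}\le\sqrt N\,c_0^k\nu_N^{-k/2}+k3^k\le(c_0+6)^k.
\]
Since $\Gamma=2g$, condition \eqref{eq:smooth} holds with $L=2(c_0+6)$. As $k\le2\ell_N$, Theorem~\ref{t:network}(iii) gives the claim.

(ii) The running cost is $\|e\|^2$, and $\bA=-1-4G\le-1$, so both assumptions hold. Both optimal controls vanish, and
\[
X_T^N(t)-X_\infty^N(t)=e^{-t}e^{-4tg}\xi_1.
\]
We may assume that $\ell_N\ge4$. Put $r=\lfloor\ell_N/4\rfloor\ge1$. With high probability all degrees lie in $[\nu_N/2,2\nu_N]$.

We claim that, with high probability, no edge joins two vertices at the same distance, at most $r$, from vertex $1$. Such an edge would produce a self-avoiding path from vertex $1$, of some length $l\le2r$, with an extra edge from its endpoint to an earlier vertex of the path. The expected number of these configurations is at most
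\[
\sum_{l\le2r}l\,\frac{\nu_N^{l+1}}N\le4r^2\frac{\nu_N^{3r}}N\le4r^2N^{-1/4}\longrightarrow0.
\]
This proves the claim.

Set $\xi_1^j=(-1)^{\operatorname{dist}(1,j)}$ on the component of vertex $1$, and $\xi_1^j=1$ elsewhere. By the claim, a walk of length $n\le r$ from vertex $1$ changes its distance from that vertex by exactly one at each step. Thus
\[
((-g)^n\xi_1)^1=(g^n\mathbf 1)^1\ge2^{-n},\qquad n\le r.
\]
For every $n$, the left side has absolute value at most $2^n$. Summing the exponential series gives
\[
(e^{-4tg}\xi_1)^1\ge e^{2t}-2\sum_{n>r}\frac{(8t)^n}{n!}.
\]
In the stated range $t\le r/100$. For $n>r$ this gives $(8t)^n/n!\le(8et/n)^n\le4^{-n}$. The right side is therefore at least $e^{2t}-\frac23\ge\frac13e^{2t}$, which proves (ii).

Finally, if $\ell_N$ is bounded, (i) gives constants independent of $N$. If it is unbounded, evaluate (ii) at $t=T=(\ell_N-4)/400$ along a subsequence on which $\ell_N\to\infty$. Any prefactor in \eqref{eq:agent} must then be at least a constant multiple of $e^{\ell_N/200}$.
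\end{proof}

\begin{remark}
The factor $e^{K\ell_N}$ amounts to lengthening each boundary layer by a multiple of $\ell_N$. In the example, the average error decays exponentially with constants independent of $N$. Meanwhile one agent, which starts at distance one from its turnpike, reaches a distance exponential in $\ell_N$ before it returns.
\end{remark}

\end{document}
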